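\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\widetilde\mu}
\newcommand{\Gb}{\overline G}

\title{\textit{Relative error regression for censored data: minimax rates, tolerance to outliers and the threshold for adaptation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a right-censored lifetime can be predicted in mean squared relative error when it is not bounded away from zero. The relative error regression function is $s$-H\"older on $[0,1]^d$ with a bounded inverse moment of order $\alpha$, the design is arbitrary, and $k$ of the $n$ observations may be outliers. The minimax excess risk is of order $\{(k+\log n)/n\}^{\alpha s/(\alpha s+d)}$ if $\alpha<2$, and $n^{-2s/(2s+d)}+(k/n)^{1-2d/\{\alpha(2s+d)\}}$ if $\alpha>2$. Without outliers, one predictor can be rate optimal for two smoothness indices $s<\bar s$ if $2/\alpha<d/(2s+d)+2s/(2\bar s+d)$. If the inequality is reversed, every predictor loses a power of $n$.
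\end{abstract}

\begin{center}
\textbf{Table of contents}\\[4pt]
\begin{tabular}{l}
1. Introduction\\
2. The model\\
3. Hypotheses and main results\\
\quad 3.1. Comments on the hypotheses\\
4. Numerical illustration\\
5. Proofs and auxiliary results\\
6. Appendix\\
7. Conclusion
\end{tabular}
\end{center}

\section{Introduction}

Lifetimes, costs and concentrations often range over several orders of magnitude, and an error in predicting them is judged against the size of the outcome. Let $T>0$ be the variable of interest and $X$ a covariate. The mean squared relative error of a predictor $g$ is
\begin{equation}\label{risk}
R(g)=\E\Big[\Big(\frac{T-g(X)}{T}\Big)^2\Big].
\end{equation}
By Park and Stefanski (1998), it is minimized by the relative error regression (RER) function
\[
\mu(x)=\frac{\E[T^{-1}\mid X=x]}{\E[T^{-2}\mid X=x]}.
\]

For parametric models with relative error criteria, see Chen et al.\ (2010) and Hirose and Masuda (2018); ratio-based losses in general are studied by Helgerth and Christmann (2026). Jones et al.\ (2008) introduced kernel and local linear estimators of $\mu$. Bouhadjera and Ould Sa\"id (2020), whose paper is our starting point, extended the local linear estimator to censored data and studied its uniform convergence on compact sets. They choose the bandwidth by cross-validation and report resistance to outliers in simulations. Their theory places $T$ between two positive constants. A lower bound on the response also underlies the consistency theorem of de Myttenaere et al.\ (2016) for the absolute relative error.

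When $T$ lies between two positive constants, the excess risk in \eqref{risk} is equivalent to the squared $L_2(P_X)$ distance to $\mu$. The theory of that distance is well understood. The optimal rate is $n^{-2s/(2s+d)}$ (Stone, 1982). Sample splitting adapts to the smoothness for any design (Gy\"orfi et al., 2002). Contamination adds a term whose order does not depend on the smoothness (Du et al., 2018). The boundedness assumption therefore hides whatever is specific to relative error.

In this paper we replace it by an inverse moment of order $\alpha$ and answer three questions for the risk \eqref{risk} itself: what the best rate is, how many outliers can be tolerated, and whether the amount of smoothing can be chosen from the data. All three answers differ from those for squared error.
\begin{itemize}
\item The rate changes at $\alpha=2$. Below this value it is polynomially slower than Stone's rate, and it carries a logarithm although the risk is an integrated one.
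\item For $\alpha<2$, no method tolerates more than order $\log n$ outliers without a loss in rate. For $\alpha>2$, the tolerated number is an explicit power of $n$.
\item Adaptation to the smoothness has its own threshold $\alpha^*>2$, which we compute. Below it, no method of bandwidth selection is rate optimal, even when Stone's rate is attainable for each known smoothness.
\end{itemize}
The cause is the asymmetry of the loss. Predicting zero costs one, whereas predicting too much on a small unobserved set can cost arbitrarily much. A good predictor must therefore rule out such sets, as a lower confidence band would. Related obstructions to adaptation are known for confidence intervals (Low, 1997) and for continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019). We know of no earlier minimax result for \eqref{risk} that allows the response to approach zero.

Section 2 describes the model and the predictors. Section 3 states the hypotheses and the results, and Section 4 evaluates them in the local linear case. The proofs are in Section 5, and the classical results they use are recalled in the Appendix.

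\section{The model}

Let $(X_i,T_i,C_i)$, $1\le i\le n$, be independent copies of $(X,T,C)$. The covariate $X\in[0,1]^d$ has an arbitrary law $P_X$, the lifetime $T$ has distribution function $F$, and the censoring time $C\in(0,\infty]$ has survival function $\Gb=1-G$. The clean observations are $(X_i,Y_i,\delta_i)$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=\ind\{T_i\le C_i\}$.

At most $k$ of these triples are replaced by outliers before they are recorded. Whether the $i$th triple is replaced, and by what, may depend on the underlying law, on independent randomness and on $(X_j,T_j,C_j)_{j\le i}$. This covers independent contamination capped at $k$ points, and also the multiplication of $k$ given responses by arbitrary factors. We put
\[
\eps=\frac{k+\log n}{n},\qquad \eps_0=\frac{k+1}{n},\qquad r_s=n^{-2s/(2s+d)}.
\]

Let $\xi=\mu(X)/T$. The definition of $\mu$ gives $\E[\xi\mid X]=\E[\xi^2\mid X]=:w(X)$, and $w\le1$ by Jensen's inequality. Expanding the square, the excess risk is
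\begin{equation}\label{excess}
\cE(g):=R(g)-R(\mu)=\int w\,\Big(\frac g\mu-1\Big)^2dP_X .
\end{equation}
We also use its truncated version
\[
D(g)=\int\min\Big\{1,\Big(\frac g\mu-1\Big)^2\Big\}\,dP_X .
\]
The H\"older ball $\Sigma(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$ for the maximum norm.

Our predictors start from a pilot with small truncated risk, and replace it by zero where the data cannot exclude that $\mu$ is much smaller. They use $k$, an upper bound $\bar s$ on the smoothness, and the constants $\gamma,\kappa$ of Hypotheses H1 and H2 below. Put
\[
\tau=\frac{\gamma}{8\kappa},\qquad \eta=\frac{\tau^2}{4}.
\]
The constants $\Lambda,B_0,B_1,B_3$ depend only on $(\gamma,\kappa,d,\bar s)$ and are fixed in Section 5. If $k>n/40$, we predict zero. Otherwise we split the indices into four consecutive parts $I_1,\dots,I_4$ of size $m=\lfloor n/4\rfloor$. All the statistics below are computed from the recorded data.

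\medskip\noindent\textit{Step 1: the censoring law.} Cut $I_1$ into $4k+1$ blocks of size $\lfloor m/(4k+1)\rfloor$, and compute the Kaplan and Meier (1958) estimator of $\Gb$ in each. Let $\widehat S$ be the maximum of $\gamma$ and the pointwise median of these estimators.

\medskip\noindent\textit{Step 2: the pilot.} For positive integers $a_1,a_2,a_3$, let $\mathcal N$ be a smallest $2^{-a_3}$-net of $\Sigma(a_1/n,a_2)$ in the supremum norm. To each $f\in\mathcal N$ attach the candidate $g=\min\{1,(f-2^{-a_3})_+\}$ and the weight $\Delta(g)=\log|\mathcal N|+2\log(8a_1a_2a_3)$. A candidate that occurs several times keeps its smallest weight. The candidates form a countable family with $\sum_ge^{-\Delta(g)}\le1$. With $\psi(z)=\max\{-\Lambda,\min(\Lambda,z)\}$, set
\begin{align*}
\Psi(g,g')&=\sum_{i\in I_2}\frac{\delta_i}{\widehat S(Y_i)}\,\psi\Big\{\Big(1-\frac{g(X_i)}{Y_i}\Big)^2-\Big(1-\frac{g'(X_i)}{Y_i}\Big)^2\Big\},\\
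\Upsilon(g)&=\sup_{g'}\big\{\Psi(g,g')+B_0\Delta(g)-B_0\Delta(g')\big\}.
\end{align*}
The pilot $\tm$ is the first candidate, in a fixed enumeration, with $\Upsilon(\tm)\le\inf\Upsilon+1$.

\medskip\noindent\textit{Step 3: local polynomial tests.} Let $h$ be dyadic, that is, of the form $2^{-j}$ with $j\ge0$. Let $\cB=\{b_1<\dots<b_r\}$ be a set of positive levels, and put $b_{r+1}=\infty$. A \emph{region} is the intersection of a dyadic cube of side $h$ with one of the sets $\{b_l\le\tm<b_{l+1}\}$. For a region $Q$ and a polynomial $p$ of degree less than $\bar s$ with rational coefficients, define
\begin{gather*}
S_-(p)=Q\cap\{p<\tau^2\tm\},\qquad S_+(p)=Q\cap\{p>\tau^{-2}\tm\},\\
S(p)=S_-(p)\cup S_+(p),\qquad O(p)=Q\cap\{p<\tau^2\tm/2\}.
\end{gather*}
The evidence of one observation for $\tm$ against $p$ is
\begin{align*}
\sigma_p(x,y,\delta)={}&\ind_{S_-(p)}(x)\big(\tau-\ind\{\delta=1,\ y\le\tau\tm(x)\}\big)\\
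&+\ind_{S_+(p)}(x)\big(\ind\{\delta=1,\ y\le\tm(x)/\tau\}-\tau\big).
\end{align*}
Given $J>0$, we say that $p$ is \emph{refuted} on $Q$ if $\sum_{i\in I_3}\sigma_p(X_i,Y_i,\delta_i)>J$. Let $A(h,\cB,J)$ be the union of the sets $O(p)$, over all regions and all polynomials not refuted on them. With $\cB_n=\{2^{-l}:0\le l\le\log_2n\}$, we use the sets
\[
A^\star=A(h,\cB,B_1\log n+2k),\qquad A_j=A(2^{-j},\cB_n,B_1\log n)\quad(1\le 2^{jd}\le n).
\]

\noindent\textit{Step 4: selection.} Let $P_m$ be the empirical measure of the recorded triples in $I_4$, and let $V=\delta\,\tm(X)^2/Y^2$. For $H\subset[0,1]^d$, write $P_m(H)=P_m(X\in H)$ and define the trimmed mean
\[
\Gamma(H)=\int_0^\infty\big\{P_m(X\in H,\ V>u)-B_3\eps\big\}_+\,du .
\]
Let $\hat\jmath$ minimize
\[
\mathrm{crit}(j)=P_m(A_j)+\max_{j'}\big\{\Gamma(A_{j'}\setminus A_j)-4\eta^{-2}P_m(A_{j'})\big\}_+ .
\]
The two predictors, used for $\alpha\le2$ and $\alpha>2$ respectively, are
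\[
\widehat\mu_1(x)=\tm(x)\,\ind\{x\notin A^\star,\ \tm(x)\ge b_1\},\qquad
\widehat\mu_2(x)=\tm(x)\,\ind\{x\notin A^\star\cup A_{\hat\jmath}\}.
\]

\begin{remark}
The pilot is a min--max estimator in the manner of Audibert and Catoni (2011) and Baraud et al.\ (2017). Step 4 follows Goldenshluger and Lepski (2011). Abstaining where unrefuted hypotheses disagree is the principle of selective classification (El-Yaniv and Wiener, 2010). Our bound on the mass of the abstention set adapts the star number of Hanneke and Yang (2015).
\end{remark}

\begin{remark}
The predictors serve to prove that the rates are attainable. We do not claim that they can be computed efficiently.
\end{remark}

\section{Hypotheses and main results}

Fix $\gamma\in(0,1]$, $\kappa>1$, $0<s\le\bar s$ and $\alpha>0$. Let $\cP(s,\alpha)$ be the class of laws of $(X,T,C)$ that satisfy the following hypotheses.
\begin{itemize}
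\item[\bf H1] $C$ is independent of $(X,T)$, $G$ is continuous on $[0,\infty)$, and $\Gb(T)\ge\gamma$ a.s.
\item[\bf H2] $\E[T^{-4}\mid X]\le\kappa\,\E[T^{-2}\mid X]^2<\infty$ a.s.
\item[\bf H3] $\mu$ has a version in $\Sigma(s,L)$, and $\mu\le1$.
\item[\bf H4] $\E[\mu(X)^{-\alpha}]\le M$.
\end{itemize}
We take $M\ge2^\alpha+2$ and $L\ge L_0(\bar s,d)$, a sufficiently large constant. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(\gamma,\kappa,d,s,\bar s,L,\alpha,M)$. All statements are for $n$ larger than a constant depending on the same quantities.

For a possibly randomized predictor $\widehat g$, let $\cR_{n,k}(\widehat g;s,\alpha)$ be the smallest $r\in[0,\infty]$ such that $\PP\{\cE(\widehat g)>r\}\le1/10$ for every law in $\cP(s,\alpha)$ and every contamination by at most $k$ outliers. The minimax risk is
\[
\cR_{n,k}(s,\alpha)=\inf_{\widehat g}\cR_{n,k}(\widehat g;s,\alpha).
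\]

\subsection{Comments on the hypotheses}

Apart from the continuity of $G$, H1 is the censoring assumption of Bouhadjera and Ould Sa\"id (2020). Hypothesis H2 does not depend on the scale of $T$ given $X$, and requires no positive moment of $T$. It holds, for some $\kappa$, in every multiplicative model whose error has a fourth inverse moment. In H3, only the ratio $\mu$ is smooth; its numerator, its denominator and the design need not be. For $\alpha\le4$, Lemma \ref{noise} shows that $\E[\mu(X)^{-\alpha}]\asymp\E[T^{-\alpha}]$, so H4 is a moment condition on the lifetime. If $T$ lies between two positive constants, then H2 holds and H4 holds for every $\alpha$, with suitable $\kappa$ and $M$.

\begin{theorem}\label{th1}
Under Hypotheses H1--H4, uniformly in $0\le k\le n$,
\[
\cR_{n,k}(s,\alpha)\asymp
\begin{cases}
\Big(\dfrac{k+\log n}{n}\Big)^{\frac{\alpha s}{\alpha s+d}}&\text{if }\alpha<2,\\[10pt]
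n^{-\frac{2s}{2s+d}}+\Big(\dfrac kn\Big)^{1-\frac{2d}{\alpha(2s+d)}}&\text{if }\alpha>2.
\end{cases}
\]
For $\alpha=2$, we have $\eps_0^{2s/(2s+d)}\lesssim\cR_{n,k}(s,2)\lesssim\eps^{2s/(2s+d)}$.
\end{theorem}

The rate for clean data is thus preserved if and only if
\begin{equation}\label{tol}
k\lesssim\log n\quad(\alpha<2),\qquad k\lesssim n^{d'/(2s+d')}\ \text{ with }\ d'=d(1-2/\alpha)\quad(\alpha>2).
\end{equation}
The second theorem concerns unknown smoothness. Define
\[
\alpha^*(s,\bar s)=2\Big(\frac{d}{2s+d}+\frac{2s}{2\bar s+d}\Big)^{-1}.
\]
This number equals $2$ when $s=\bar s$ and exceeds $2$ when $s<\bar s$.

\begin{theorem}\label{th2}
Assume Hypotheses H1--H4 and $k=0$.
\begin{itemize}
\item[(i)] There is a predictor $\widehat\mu$, depending only on $(n,\gamma,\kappa,d,\bar s)$, such that $\cR_{n,0}(\widehat\mu;s,\alpha)\lesssim n^{-2s/(2s+d)}$ for all $s\le\bar s$ and all $\alpha>\alpha^*(s,\bar s)$.
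\item[(ii)] If $s<\bar s$ and $\alpha<\alpha^*(s,\bar s)$, there is $\zeta>0$ such that every predictor $\widehat g$ satisfies
\[
\max_{s'\in\{s,\bar s\}}\ \frac{\cR_{n,0}(\widehat g;s',\alpha)}{\cR_{n,0}(s',\alpha)}\ge n^{\zeta}.
\]
\item[(iii)] If $\alpha<2$, every predictor with $\cR_{n,0}(\widehat g;s,\alpha)<\infty$ satisfies $\cR_{n,0}(\widehat g;\bar s,\alpha)\gtrsim n^{-\alpha s/(\alpha s+d)}$, however large $\bar s$ is.
\end{itemize}
\end{theorem}

The upper bounds rest on the following decomposition. Write $v=\tm/\mu$. Since $w\le1$, for every Borel set $A$,
\begin{equation}\label{dec}
\cE(\tm\,\ind_{A^c})\le\eta^{-2}D(\tm)+P_X(A)+\int_{\{v>1/\eta\}\setminus A}v^2\,dP_X .
\end{equation}
The three terms are the costs of estimation, of abstention and of overprediction. The next three propositions bound them. In these propositions we assume H1--H4, $k\le n/40$ and $|\cB|h^{-d}\le n^2$.

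By Taylor's formula there is $\bar L=\bar L(s,L,d)$ such that, on each cube of side $h$, $\mu$ is within $\bar Lh^s$ of a polynomial of degree less than $\bar s$ with rational coefficients. We call a level $b$ \emph{admissible for $h$} if $b\ge\bar Lh^s/\eta$.

\begin{prop}\label{p1}
Let $\beta=\min(\alpha,2)$. With probability at least $19/20$,
\[
D(\tm)\lesssim n^{-\beta s/(\beta s+d)}+\eps .
\]
\end{prop}

\begin{prop}\label{p2}
Let $J\ge B_1\log n$ and $A=A(h,\cB,J)$. With probability at least $1-n^{-2}$, the following statements hold.
\begin{itemize}
\item[(i)] $P_X(A)\lesssim D(\tm)+(|\cB|h^{-d}J+k)/n$.
\item[(ii)] If $b\in\cB$ is admissible for $h$, the set $\{v>1/\eta,\ \tm\ge b\}\setminus A$ has $P_X$-measure at most $8k/(\tau m)$. It has measure zero if $J\ge B_1\log n+2k$.
\end{itemize}
\end{prop}

\begin{prop}\label{p3}
Let $\alpha>2$ and let $b\in\cB$ be admissible for $h$. With probability at least $9/10$,
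\[
\cE(\widehat\mu_2)\lesssim r_s+|\cB|\,\eps h^{-d}+\eps^{1-2/\alpha}b^2 .
\]
\end{prop}

The last two propositions give the lower bounds. The first shows that every predictor faces the trade-off in $h$ that appears in Proposition \ref{p3}.

\begin{prop}\label{p4}
Let $h\le1/4$ be dyadic with $\eps_0\le h^{\alpha s+d}$. There are a constant $c>0$, free of $(n,k,h)$, and a law $P_0$ that belongs to $\cP(s',\alpha)$ for all $s'\le\bar s$, such that every predictor $\widehat g$ satisfies at least one of the following statements.
\begin{itemize}
\item[(a)] Under $P_0$ and without outliers, $\PP\{\cE(\widehat g)>c\,\eps_0h^{-d}\}>1/10$.
\item[(b)] $\cR_{n,k}(\widehat g;s,\alpha)\ge c\,\eps_0^{1-2/\alpha}h^{2s}$ if $\alpha\ge2$, and $\cR_{n,k}(\widehat g;s,\alpha)=\infty$ if $\alpha<2$.
\end{itemize}
\end{prop}

\begin{prop}\label{p5}
If $\alpha<2$, then $\cR_{n,k}(s,\alpha)\gtrsim\eps^{\alpha s/(\alpha s+d)}$.
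\end{prop}

\section{Numerical illustration}

We evaluate the results for $d=1$ and $\bar s=2$, where the polynomials of Step 3 are straight lines. The values are exact consequences of the theorems; no simulation is involved.

\subsection{Effect of small lifetimes}
Let $X$ be uniform on $(0,1]$ and $T=Xe$, where $e$ is an independent log-normal error with $\E e^{-1}=\E e^{-2}$. Suppose that there is no censoring. Then $\mu(x)=x$, and H4 holds for every $\alpha<1$ with a suitable $M$. By \eqref{excess}, any predictor that is continuous and nonzero at the origin has infinite risk.

This applies almost surely to the local linear RER estimator with a Gaussian kernel, any fixed bandwidth and $n\ge2$. Indeed, its denominator is positive, and its numerator at the origin is a nonzero polynomial in the variables $1/T_i$. Thus the uncorrected local linear fit can have infinite relative risk even when $\mu$ is a straight line.

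\subsection{Effect of outliers}
For $s=2$, Theorem \ref{th1} and \eqref{tol} give the following values.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\hline
$\alpha$&$1/2$&$1$&$5/2$&$3$&$4$\\
\hline
rate for clean data&$(\log n/n)^{1/2}$&$(\log n/n)^{2/3}$&$n^{-4/5}$&$n^{-4/5}$&$n^{-4/5}$\\
outliers tolerated&$\log n$&$\log n$&$n^{1/21}$&$n^{1/13}$&$n^{1/9}$\\
\hline
\end{tabular}
\end{center}
The last exponent increases to $1/5$ as $\alpha\to\infty$.

\subsection{Effect of unknown smoothness}
The threshold for adapting between $s=1$ and $s=2$ is $\alpha^*(1,2)=30/11$. The threshold for adapting to all $s\le2$ is $\max_s\alpha^*(s,2)=10/(2\sqrt5-1)\approx2.88$.

For $\alpha=5/2$, a predictor that is rate optimal at smoothness $2$ must lose a power of $n$ for every $s$ strictly between $(3-\sqrt5)/4\approx0.19$ and $(3+\sqrt5)/4\approx1.31$. The predictor of Theorem \ref{th2}(i) is rate optimal for all $s\le2$ on either side of this interval.

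\section{Proofs and auxiliary results}

Put $c_0=1/(4\kappa)$, so that $\gamma c_0=2\tau$. We begin with three lemmas used for Proposition \ref{p1}.

\begin{lemma}\label{noise}
Under H1 and H2, almost surely, $1/\kappa\le w\le1$, $\E[\xi^4\mid X]\le\kappa$ and $\PP(\xi\ge u\mid X)\le u^{-2}$ for $u>0$. Moreover,
\[
\PP(\xi\ge c_0\mid X)\ge c_0,\qquad \PP(\delta=1,\ \xi\ge c_0\mid X)\ge2\tau .
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $X$. Hypothesis H2 gives $\E\xi^4\le\kappa w^2\le\kappa$. H\"older's inequality gives $w^3=(\E\xi^2)^3\le(\E\xi)^2\,\E\xi^4\le\kappa w^4$. The tail bound is Markov's inequality. By the Paley--Zygmund inequality, $\PP(\xi\ge w/2)\ge w/4$. Finally, $\PP(\delta=1\mid X,T)\ge\gamma$.
\end{proof}

\begin{lemma}\label{km}
Under H1, $\E\int(\widehat S-\Gb)^2dF\lesssim\eps_0$.
\end{lemma}

\begin{proof}
Let $\Gb_\ell$ be the Kaplan--Meier estimator on a clean block of size $\ell$. The number $N(u)$ at risk at time $u$ is binomial, so $\E[\ind\{N(u)>0\}/N(u)]\le2/\{\ell\,\PP(Y\ge u)\}$. If $\Gb(t)\ge\gamma$, result A.1 of the Appendix gives
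\[
\E\big[\{\Gb_\ell(t)-\Gb(t)\}^2\ind\{t\le Y_{(\ell)}\}\big]\le\frac{2}{\ell\gamma^4}\int_0^t\frac{dG(u)}{\PP(T\ge u)} .
\]
By Fubini's theorem, the integral of this bound with respect to $F$ is at most $2/(\ell\gamma^4)$.

Next, $\PP(Y_{(\ell)}<t)\le\{1-\gamma\PP(T\ge t)\}^\ell$. When $t$ has law $F$, the variable $\PP(T\ge t)$ is stochastically larger than a uniform one. Hence $\int\PP(Y_{(\ell)}<t)\,dF(t)\le1/(\gamma\ell)$, and $\E\int(\Gb_\ell-\Gb)^2dF\lesssim1/\ell$.

At each $t$, at least $2k+1$ block estimators are as far from $\Gb(t)$ as their median, and at least $k+1$ of these blocks are clean. The squared error of the median is therefore at most $(k+1)^{-1}$ times the sum of the $4k+1$ squared errors before contamination. Truncation at $\gamma$ does not increase the error where $\Gb\ge\gamma$. Since $1/\ell\lesssim\eps_0$, the lemma follows.
\end{proof}

\begin{lemma}\label{clip}
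There are $\Lambda$, $c\le1$ and $B$, depending only on $\kappa$, with the following property. If $g\ge0$, $0\le g^*\le\mu$ and $Z=(1-g(X)/T)^2-(1-g^*(X)/T)^2$, then
\[
\E\psi(Z)\ge cD(g)-2D(g^*),\qquad \E\psi(Z)^2\le B\{D(g)+D(g^*)\}.
\]
\end{lemma}

\begin{proof}
Condition on $X$, and put $u=g/\mu$ and $u^*=g^*/\mu\in[0,1]$. Then
\[
Z=(u-u^*)\,\xi\,\{(u+u^*)\xi-2\},\qquad \E Z=w\{(u-1)^2-(u^*-1)^2\}.
\]
Let $u_0=(1+\sqrt{2/c_0})/c_0$.

If $u\le u_0$, Lemma \ref{noise} gives $\E Z^2\le B'\{(u-1)^2+(u^*-1)^2\}$ with $B'=B'(\kappa)$. Take $\Lambda=\max(2\kappa B',2/c_0)$. Since $|\psi(Z)-Z|\le Z^2/\Lambda$,
\[
\E\psi(Z)\ge(2\kappa)^{-1}(u-1)^2-2(u^*-1)^2 .
\]
We also have $\psi(Z)^2\le Z^2$ and $(u-1)^2\le u_0^2\min\{1,(u-1)^2\}$.

If $u>u_0$, we use $\psi(Z)\ge\min\{\Lambda,(1-u\xi)^2\}-(1-u^*\xi)^2$. The first term is at least $2/c_0$ on $\{\xi\ge c_0\}$, and $\E(1-u^*\xi)^2\le1$. Hence $\E\psi(Z)\ge1$. In this case $\psi(Z)^2\le\Lambda^2$ and $\min\{1,(u-1)^2\}=1$.

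Integrating over $X$ proves both bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Choose a dyadic $b\asymp n^{-s/(\beta s+d)}$, and let $s_n=\lfloor ns\rfloor/n$. For large $n$, we have $\mu\in\Sigma(s_n,\lceil L\rceil)$ and $b^{-d/s_n}\le2b^{-d/s}$. By A.2, some candidate $g^*$ satisfies $(\mu-2b)_+\le g^*\le\mu$ almost everywhere and $\Delta(g^*)\lesssim b^{-d/s}+\log n$. By H4,
\[
D(g^*)\le\E\min\{1,2b/\mu(X)\}^2\le(2b)^\beta M .
\]

Fix a candidate $g$. Let $Z_i$ be the variable of Lemma \ref{clip} at $(X_i,T_i)$, put $\lambda=c/(2B)$, and define from the clean data
\[
W_i=\frac{\delta_i}{\Gb(T_i)}\psi(Z_i)-\lambda\psi(Z_i)^2,\qquad
\Xi=\frac1{4\lambda\gamma^4}\sum_{i\in I_2}\{\widehat S(T_i)-\Gb(T_i)\}^2 .
\]
The inequality $|xy|\le\lambda x^2+y^2/(4\lambda)$ and the bound $|\psi|\le\Lambda$ give
\[
\Psi(g,g^*)\ge\sum_{i\in I_2}W_i-\Xi-2\Lambda k/\gamma .
\]
The estimator $\widehat S$ is independent of the clean data in $I_2$. By Lemma \ref{km} and Markov's inequality, $\Xi\lesssim k+1$ with probability at least $39/40$.

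The $W_i$ are bounded and independent, with $\E W_i\ge cD(g)/2-3D(g^*)$ and $\E W_i^2\lesssim D(g)+D(g^*)$. By Bernstein's inequality, there is $B_0=B_0(\gamma,\kappa)$ such that
\[
\sum_{i\in I_2}W_i\ge\tfrac c4\,mD(g)-4mD(g^*)-B_0x
\]
with probability at least $1-e^{-x}$. Take $x=\Delta(g)+\log n$ and apply a union bound over $g$. With probability at least $19/20$, all candidates satisfy
\[
\Psi(g,g^*)+B_0\Delta(g)\ge\tfrac c4\,mD(g)-\Theta,\qquad\text{where }\ \Theta\lesssim nD(g^*)+n\eps .
\]
Since $\Psi$ is antisymmetric, it follows that $\Upsilon(g^*)\le\Theta+B_0\Delta(g^*)$. It also follows that $\Upsilon(\tm)\ge\frac c4mD(\tm)-\Theta-B_0\Delta(g^*)$. Therefore
\[
D(\tm)\lesssim D(g^*)+\Delta(g^*)/n+\eps\lesssim b^\beta+b^{-d/s}/n+\eps .\qedhere
\]
\end{proof}

The next lemma is the reason why no assumption on the design is needed.

\begin{lemma}\label{star}
For every region $Q$ and every $\lambda>0$, the set $U=\bigcup\{O(p):P_X(S(p))\le\lambda\}$ satisfies $P_X(U)\lesssim\lambda$.
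\end{lemma}

\begin{proof}
Let $\varphi(x)\in\mathbb R^q$ be the vector of monomials of degree less than $\bar s$, and let $a(x)=\varphi(x)/\tm(x)$ on $Q$. Each ratio $p/\tm$ is a linear form in $a(x)$. Given points $x_0,\dots,x_r$, call the index $i$ \emph{exposed} if, for some $p$, we have $x_i\in O(p)$ and $x_j\notin S(p)$ for all $j\ne i$. We first bound the number of exposed indices.

Among the vectors $a(x_j)$ with $x_j\in Q$, choose a basis of their span that has maximal volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ in this basis. Let $i\ne j$ be exposed indices outside the basis, and let $p$ expose $i$. The form $p/\tm$ is at most $\tau^{-2}$ in absolute value on the basis vectors. It is at least $\tau^2$ at $x_j$ and less than $\tau^2/2$ at $x_i$. Hence some coordinate of $a(x_i)-a(x_j)$ exceeds $\tau^4/(2q)$ in absolute value. So there are at most $q'=q+(4q\tau^{-4}+1)^q$ exposed indices.

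Now draw $x_0,\dots,x_r$ independently from $P_X$, with $r=\lfloor1/(2\lambda)\rfloor$. Given $x_0\in U$, the index $0$ is exposed with probability at least $1-r\lambda\ge1/2$. By exchangeability, $P_X(U)/2\le q'/(r+1)\le2q'\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Condition on $\tm$, which is independent of the clean data in $I_3$. The sets $S_\pm(p)$ are half-spaces in $a(x)$. Thus $\sigma_p$ is a combination, with coefficients bounded by one, of the indicators of four subsets of $\{X\in S(p)\}$, each from a class of VC dimension at most $q+1$.

Let $k_Q$ be the number of altered triples in $I_3$ whose clean covariate is in $Q$, plus the number whose recorded covariate is in $Q$. Then $\sum_Qk_Q\le2k$. By A.3 and a union bound over at most $n^2$ regions, there is $B_1$ such that, with probability at least $1-n^{-2}$, for all $Q$ and $p$,
\begin{equation}\label{dev}
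\Big|\sum_{i\in I_3}\sigma_p(X_i,Y_i,\delta_i)-m\,\E\sigma_p\Big|\le\frac\tau4\,mP_X(S(p))+B_1\log n+k_Q .
\end{equation}
We work on this event.

The two events in the definition of $\sigma_p$ are
\[
E_-=\{\delta=1,\ \xi\ge1/(\tau v)\},\qquad E_+=\{\delta=1,\ \xi\ge\tau/v\}.
\]
Since $2\tau\le c_0$ and $\tau\le1/8$, Lemma \ref{noise} gives
\begin{equation}\label{two}
\PP(\delta=1,\ \xi\ge u\mid X)\ \begin{cases}\ge2\tau&\text{if }u\le2\tau,\\ \le\tau/2&\text{if }u\ge1/(2\tau).\end{cases}
\end{equation}

\textit{(i)} Let $H=\{v\notin[1/2,2]\}$, so that $P_X(H)\le4D(\tm)$. By \eqref{two}, $\E[\sigma_p\mid X]\ge\tau/2$ on $S(p)\setminus H$. As $|\sigma_p|\le1$,
\[
\E\sigma_p\ge\tfrac\tau2P_X(S(p))-2P_X(Q\cap H).
\]
By \eqref{dev}, every polynomial that is not refuted on $Q$ satisfies
\[
\tfrac\tau4P_X(S(p))\le2P_X(Q\cap H)+(2J+k_Q)/m .
\]
Apply Lemma \ref{star} and sum over the regions, which are disjoint and number at most $|\cB|h^{-d}$.

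\textit{(ii)} The set $\{\tm\ge b\}$ is a union of regions. Since $b$ is admissible, on each of them there is a polynomial $p^*$ with $|p^*-\mu|\le\eta\tm$. Consequently
\[
Q\cap\{v>1/\eta\}\subset O(p^*)\subset S(p^*).
\]
If $p^*$ is not refuted, the set on the left is contained in $A$.

On $S_-(p^*)$ we have $1/v\le2\tau^2$, and on $S_+(p^*)$ we have $1/v\ge\tau^{-2}/2$. By \eqref{two}, $\E[\sigma_{p^*}\mid X]\le-\tau/2$ on $S(p^*)$. So if $p^*$ is refuted, \eqref{dev} gives
\[
J+\tfrac\tau4\,mP_X(S(p^*))<B_1\log n+k_Q .
\]
This is impossible when $J\ge B_1\log n+2k$. In general it implies $P_X(S(p^*))\le4k_Q/(\tau m)$, and we sum over the regions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Put $\varrho=r_s+\eps$, and choose $j^*$ with $2^{j^*d}\asymp nr_s/\log^2n$. For large $n$, the set $\cB_n$ contains a level $b^*$ that is admissible for $2^{-j^*}$ and satisfies
\[
(b^*)^2\lesssim r_s(\log n)^{4s/d}\lesssim\varrho^{2/\alpha}.
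\]
The last inequality uses $\alpha>2$.

The pilot and the sets $A_j$ are independent of the clean data in $I_4$. The events $\{X\in A_j\}$ and $\{X\in A_{j'}\setminus A_j,\ V>u\}$ form $O(\log^2n)$ nested families. By A.3, and since at most $k$ triples are altered, with probability at least $1-1/n$ all these events satisfy
\begin{equation}\label{dev2}
\tfrac12\PP-B_2\eps\le P_m\le2\PP+B_2\eps ,
\end{equation}
where $B_2$ is a numerical constant. Set $B_3=B_2+128/\tau$. We work on the event where \eqref{dev2} holds, together with Proposition \ref{p1} and with Proposition \ref{p2} for both $A^\star$ and $A_{j^*}$. Its probability is at least $9/10$. On it,
\[
D(\tm)+P_X(A_{j^*})\lesssim\varrho,\qquad P_X(A^\star)\lesssim\varrho+|\cB|\eps h^{-d}.
\]
We shall use H4 through H\"older's inequality: for every Borel set $H$,
\begin{equation}\label{hold}
\int_H\mu^{-2}dP_X\le M^{2/\alpha}P_X(H)^{1-2/\alpha}.
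\end{equation}

\textit{Step 1: the criterion at $j^*$.} Split $\{v>1/\eta\}\setminus A_{j^*}$ into the part $H_1$ where $\tm\ge b^*$ and the part $H_2$ where $\tm<b^*$. By Proposition \ref{p2}(ii), $P_X(H_1)\le64\eps/\tau$. Since $P_X(H_2)\le D(\tm)$, inequality \eqref{hold} gives
\[
\Omega:=\int_{H_2}v^2dP_X\lesssim(b^*)^2\varrho^{1-2/\alpha}\lesssim\varrho .
\]
We have $V=\delta v^2\xi^2$, so $\E[V\mid X]\le v^2$. Also $B_3\eps\ge B_2\eps+2P_X(H_1)$. Hence, by \eqref{dev2}, for every $j'$,
\begin{align*}
\Gamma(A_{j'}\setminus A_{j^*})&\le2\int_{A_{j'}\setminus(A_{j^*}\cup H_1)}v^2dP_X\le2\eta^{-2}P_X(A_{j'})+2\Omega\\
&\le4\eta^{-2}\{P_m(A_{j'})+B_2\eps\}+2\Omega .
\end{align*}
Thus $\mathrm{crit}(\hat\jmath)\le\mathrm{crit}(j^*)\lesssim\varrho$. Put $H_3=A_{j^*}\setminus A_{\hat\jmath}$. Taking $j'=j^*$ in $\mathrm{crit}(\hat\jmath)$ and using \eqref{dev2} again, we obtain
\[
P_X(A_{\hat\jmath})+\Gamma(H_3)\lesssim\varrho .
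\]

\textit{Step 2: the cost of overprediction.} Let $H_0=\{v>1/\eta\}\setminus(A^\star\cup A_{\hat\jmath})$, which is contained in $H_1\cup H_2\cup H_3$. By Proposition \ref{p2}(ii) for $A^\star$, we have $v\le b/\mu$ almost everywhere on $H_0$. By \eqref{hold}, the integral of $v^2$ over $H_0\cap H_1$ is $\lesssim b^2\eps^{1-2/\alpha}$. Its integral over $H_2$ is $\Omega$.

It remains to treat $H_3$. By Lemma \ref{noise},
\[
\PP(X\in H_3,\ V>c_0^2u)\ge2\tau P_X(H_3\cap\{v^2>u\}).
\]
Combine this with \eqref{dev2}, and with Markov's inequality for $\mu^{-\alpha}$ on $H_0$. With $B_4=(B_2+B_3)/\tau$, we find
\begin{align*}
P_X(H_0\cap H_3\cap\{v^2>u\})\le{}&\tau^{-1}\big\{P_m(X\in H_3,\ V>c_0^2u)-B_3\eps\big\}_+\\
&+\min\{B_4\eps,\ Mb^\alpha u^{-\alpha/2}\}.
\end{align*}
Integrating over $u>0$ gives $\int_{H_0\cap H_3}v^2dP_X\lesssim\Gamma(H_3)+b^2\eps^{1-2/\alpha}$. The proposition now follows from \eqref{dec} with $A=A^\star\cup A_{\hat\jmath}$.
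\end{proof}

For the lower bounds we take $C=\infty$ and $T=\mu(X)e$. Here $e$ is independent of $X$, and $\log e$ is normal with variance $\varsigma^2=\frac14\log\kappa$ and mean $3\varsigma^2/2$. Then $\E e^{-1}=\E e^{-2}=\exp(-\varsigma^2)=w$. So $\mu$ is the RER function, and H1 and H2 hold.

Let $h\le1/4$ be dyadic and put $t=h^s$. Tile $[0,1/2]^d$ with $N=(2h)^{-d}$ cubes of side $h$. The \emph{core} of a cube is the concentric cube of side $h/2$. Let $\nu$ be the uniform measure of total mass $\pi$ on the union of the cores. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$ that vanishes on $[0,1/2]^d$ and equals one at $x^*=(1,\dots,1)$. Put $\phi(z)=\exp\{1-(1-16|z|^2)^{-1}\}$ for $|z|<1/4$ and $\phi(z)=0$ otherwise, where $|z|$ is the Euclidean norm. Note that $1-\phi(z)\ge\min(1,|z|^2)$.

For $\theta\in(0,1/4]$ and a set $\mathbf y$ of points lying in distinct cores, define
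\[
\mu_{\mathbf y}(x)=t+(1-t)\chi(x)-t(1-\theta)\sum_{y\in\mathbf y}\phi\Big(\frac{x-y}h\Big).
\]
This function dips from $t$ to $t\theta$ at each $y\in\mathbf y$. Each dip stays inside its cube, so $\mu_{\mathbf y}\in\Sigma(s,L_0)$ when $L_0(\bar s,d)$ is large enough. Moreover $\mu_\emptyset\in\Sigma(s',L_0)$ for all $s'\le\bar s$.

The law $P_{\mathbf y}$ has RER function $\mu_{\mathbf y}$. Its design consists of the measure $(\mu_{\mathbf y}/t)^\alpha d\nu$, an atom of mass $a$ at each $y\in\mathbf y$, and the remaining mass at $x^*$. A fixed fraction of a core lies within $h/10$ of any of its points. So each dip removes from $\nu$ a mass of at least $c_1\pi/N$, where $c_1=c_1(\alpha,d)\in(0,4^{-\alpha}]$. For an integer $1\le K\le N/2$, we impose
\begin{equation}\label{con}
\pi\le t^\alpha/2,\qquad a\le c_1\pi/N,\qquad Ka\le(t\theta)^\alpha .
\end{equation}
If $|\mathbf y|\le K$, then $\E[\mu_{\mathbf y}(X)^{-\alpha}]\le1/2+1+1\le M$, and hence $P_{\mathbf y}\in\cP(s,\alpha)$.

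\begin{lemma}\label{low}
Assume \eqref{con} and put $R^*=wa/(16\theta^2)$. If $K>1$, assume also that $R^*>w\pi/16$. Suppose that $\cR_{n,k}(\widehat g;s,\alpha)<R^*$. Suppose also that $\PP\{\cE(\widehat g)>w\pi/16\}\le1/10$ under every $P_{\mathbf y}$ with $|\mathbf y|=K-1$, in the absence of outliers. Then
\[
n\pi/N\ge c_2(1+\log K+k)
\]
for a constant $c_2=c_2(\kappa,\alpha,d)>0$.
\end{lemma}

\begin{proof}
\textit{Step 1: the effect of one dip.} Let $\mathbf y'=\mathbf y\cup\{y\}$, and let $Q$ be the cube containing $y$. By \eqref{con}, adding the dip does not decrease the mass at $x^*$. So $P_{\mathbf y}\le P_{\mathbf y'}$ outside $\{X\in Q\}$, and the total variation distance between the two laws is at most $\pi/N$. Writing $\ell=\log(t/\mu_{\mathbf y'})$ on $Q$, we also have
\[
\mathrm{KL}(P_{\mathbf y}\,\|\,P_{\mathbf y'})\le\int_Q\Big(\alpha\ell+\frac{\ell^2}{2\varsigma^2}\Big)d\nu\le B_5\frac\pi N .
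\]
The constant $B_5$ does not depend on $\theta$. Indeed, $0\le\ell(x)\le2\log_+(h/|x-y|)$, and $\log^2|z|$ is locally integrable.

\textit{Step 2: the logarithm.} Draw $K$ distinct cubes uniformly at random, and draw $y_1,\dots,y_K$ uniformly in their cores. Let $\PP_K$ be the joint law of these points and of a clean sample with dips at all of them. Let $\PP_{K-1}$ be the corresponding law with no dip at $y_K$. Call a point $x$ \emph{accepted} if $\widehat g(x)\ge t/2$, and let $\mathcal A$ be the event that $y_K$ is the only accepted point among $y_1,\dots,y_K$.

If the centre of a dip is accepted, then $\cE(\widehat g)\ge wa\{1/(2\theta)-1\}^2\ge R^*$. Under $\PP_K$, some $y_i$ is therefore accepted with probability at most $1/10$. By symmetry, $\PP_K(\mathcal A)\le1/(10K)$.

Under $\PP_{K-1}$, consider the event $\{\cE(\widehat g)\le w\pi/16\}$, which has probability at least $9/10$. On it, none of $y_1,\dots,y_{K-1}$ is accepted. The cores without a dip have $\nu$-mass at least $\pi/2$, and by \eqref{excess} their non-accepted part has mass at most $\pi/4$. Given the predictor and the other points, $y_K$ is uniform on these cores. Thus $\PP_{K-1}(\mathcal A)\ge9/20$. The data processing inequality yields
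\[
B_5\frac{n\pi}N\ge\mathrm{KL}(\PP_{K-1}\,\|\,\PP_K)\ge\frac9{20}\log(10K)-\log2\ge\frac{1+\log K}3 .
\]

\textit{Step 3: the outliers.} Suppose that $k\ge1$ and $n\pi/N\le k/10$. Start from a sample with $K$ dips. Couple each observation maximally with one from the law without the last dip, and record the latter as long as at most $k$ changes are needed. The expected number of changes needed is at most $k/10$, so all of them are made with probability at least $9/10$. Then $y_K$ is accepted with probability at least $9/20-1/10>1/10$. This contradicts $\cR_{n,k}(\widehat g;s,\alpha)<R^*$. Hence $n\pi/N>k/10$, and the lemma follows with Step 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p4}]
Take $K=1$, $\pi=c_3N\eps_0$ with $0<c_3<\min(c_2,1/2)$, and $P_0=P_\emptyset$. The assumption $\eps_0\le h^{\alpha s+d}$ gives $\pi\le t^\alpha/2$. The law $P_0$ does not depend on $a$ or $\theta$. Since $n\pi/N<c_2(k+1)$, one of the two suppositions of Lemma \ref{low} fails. Thus either (a) holds, or $\cR_{n,k}(\widehat g;s,\alpha)\ge R^*$ for all $a$ and $\theta$ allowed by \eqref{con}.

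If $\alpha\ge2$, take $a=c_1\pi/N$ and $\theta=a^{1/\alpha}/t\le1/4$. Then $R^*\asymp\eps_0^{1-2/\alpha}h^{2s}$. If $\alpha<2$, take $a=(t\theta)^\alpha$ and let $\theta\to0$. Then $R^*\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p5}]
Let $h$ be the largest dyadic number not exceeding $c\,\eps^{1/(\alpha s+d)}$, where $c$ is small. Take $\pi=t^\alpha/2$, $K=N/2$ and $a=(t\theta)^\alpha/K$. Since $\alpha<2$, condition \eqref{con} holds and $R^*>w\pi/16$ when $\theta$ is small enough.

We have $1+\log K+k\gtrsim n\eps$, with a constant that does not depend on $c$. This is clear if $k\ge\log n$. Otherwise $\eps\le2\log n/n$, so that $\log K\gtrsim\log n$. On the other hand, $n\pi/N\lesssim c^{\alpha s+d}n\eps$. For small $c$, Lemma \ref{low} therefore excludes any predictor with $\cR_{n,k}(\widehat g;s,\alpha)<w\pi/16$. Finally, $\pi\asymp\eps^{\alpha s/(\alpha s+d)}$.
\end{proof}

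\begin{proof}[Proof of Theorem \ref{th1}]
\textit{Upper bounds.} If $k>n/40$, the stated rates are of constant order and $\cE(0)\le1$. So let $k\le n/40$, and take $\cB=\{b\}$ with $b=\bar Lh^s/\eta$.

For $\alpha\le2$, use $\widehat\mu_1$ with $h\asymp\eps^{1/(\alpha s+d)}$. Apply \eqref{dec} with $A=A^\star\cup\{\tm<b\}$. The last term vanishes by Proposition \ref{p2}(ii). Moreover,
\[
P_X(\tm<b)\le4D(\tm)+P_X(\mu<2b)\le4D(\tm)+M(2b)^\alpha .
\]
By Propositions \ref{p1} and \ref{p2}(i), with probability at least $9/10$,
\[
\cE(\widehat\mu_1)\lesssim n^{-\alpha s/(\alpha s+d)}+\eps h^{-d}+h^{\alpha s}\lesssim\eps^{\alpha s/(\alpha s+d)} .
\]

For $\alpha>2$, use $\widehat\mu_2$ with $h^{2s+d}\asymp\eps^{2/\alpha}$. Proposition \ref{p3} gives the bound $r_s+\eps^{1-2d/\{\alpha(2s+d)\}}$. The exponent of $\eps$ exceeds $2s/(2s+d)$, so the contribution of $\log n/n$ is absorbed by $r_s$.

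\textit{Lower bounds.} The case $\alpha<2$ is Proposition \ref{p5}. Let $\alpha\ge2$. Since the minimax risk is nondecreasing in $k$, we may assume that $\eps_0$ is below a small constant. Let $h$ be the smallest dyadic number with $h^{2s+d}\ge\eps_0^{2/\alpha}$. Then $h\le1/4$, and $\eps_0\le h^{\alpha s+d}$ because $\alpha\ge2$. Both alternatives of Proposition \ref{p4} give
\[
\cR_{n,k}(\widehat g;s,\alpha)\gtrsim\eps_0^{1-2d/\{\alpha(2s+d)\}} .
\]
For the term $r_s$, take the uniform design, $1/2\le\mu\le1$ and the log-normal errors above. Then $\cE(g)\ge w\|g-\mu\|_2^2$, and the Kullback--Leibler divergence between two such laws is $\lesssim\|\mu-\mu'\|_2^2$. Result A.4 gives $\cR_{n,k}(s,\alpha)\gtrsim r_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\textit{(i)} Use $\widehat\mu_2$ with $\cB=\cB_n$ and $h^{-d}\asymp n^{d/(2\bar s+d)}/\log^2n$. This choice does not involve $s$, $L$, $\alpha$ or $M$. It gives $|\cB_n|\eps h^{-d}\lesssim r_{\bar s}\le r_s$. For large $n$, the set $\cB_n$ contains an admissible level $b\lesssim h^s$. The last term of Proposition \ref{p3} is then at most a power of $\log n$ times
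\[
n^{-\{1-2/\alpha+2s/(2\bar s+d)\}} .
\]
The exponent in braces exceeds $2s/(2s+d)$ exactly when $\alpha>\alpha^*(s,\bar s)$.

\textit{(iii)} Apply Proposition \ref{p4} with the smallest dyadic $h\ge n^{-1/(\alpha s+d)}$. Alternative (b) is excluded, and (a) gives the claim.

\textit{(ii)} For $\alpha<2$, this follows from (iii) and Theorem \ref{th1}. For $2\le\alpha<\alpha^*(s,\bar s)$, we can choose $\vartheta$ with
\[
\frac1{2\bar s+d}<\vartheta<\frac1{\alpha s}-\frac d{2s(2s+d)} .
\]
Since $\alpha\ge2$, the right-hand side is at most
\[
\frac1{\alpha s}-\frac d{\alpha s(\alpha s+d)}=\frac1{\alpha s+d}.
\]
So Proposition \ref{p4} applies with $h\asymp n^{-\vartheta}$. Under (a), the risk on $\cP(\bar s,\alpha)$ is $\gtrsim n^{-1+d\vartheta}$, which exceeds $r_{\bar s}$ by a power of $n$. Under (b), the risk on $\cP(s,\alpha)$ is $\gtrsim n^{-1+2/\alpha-2s\vartheta}$, which exceeds $r_s$ by a power of $n$. By Theorem \ref{th1}, the two minimax risks are at most $r_{\bar s}$ and $r_s$, up to logarithmic factors.
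\end{proof}

\section{Appendix}

\noindent\textbf{A.1} (Gill, 1980). Under H1, let $\Gb_\ell$ be the Kaplan--Meier estimator of $\Gb$ from $\ell$ clean observations, and let $N(u)=\#\{i:Y_i\ge u\}$. If $\Gb(t)>0$, then
\[
\E\Big[\Big(\frac{\Gb_\ell(t\wedge Y_{(\ell)})}{\Gb(t\wedge Y_{(\ell)})}-1\Big)^2\Big]=\E\int_0^t\frac{\Gb_\ell(u-)^2}{\Gb(u)^2}\,\frac{\ind\{N(u)>0\}}{N(u)}\,\frac{dG(u)}{\Gb(u)} .
\]

\noindent\textbf{A.2} (Kolmogorov and Tikhomirov, 1961). For $0<b\le1\le L$, the ball $\Sigma(s,L)$ has a $b$-net in the supremum norm with log-cardinality at most $B(L/b)^{d/s}$. The constant $B=B(s,d)$ is bounded when $s$ ranges over a compact subset of $(0,\infty)$.

\medskip\noindent\textbf{A.3} (Relative deviations of Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $P_m$ be the empirical measure of $m$ independent observations with law $P$. Let $\mathcal S$ be a class of VC dimension at most $q$, with $q\ge1$, and let $0<\theta<1$ and $x\ge1$. There is a numerical constant $B$ such that, with probability at least $1-e^{-x}$,
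\[
|P_m(S)-P(S)|\le\theta P(S)+\frac{B\{q\log(2m+1)+x\}}{\theta m}\qquad\text{for all }S\in\mathcal S .
\]

\noindent\textbf{A.4} (The lower bound of Stone, 1982, by the argument of Tsybakov, 2009, Section 2.6). Let the laws $P_\mu$ be indexed by $\mu\in\Sigma(s,L)$ with $1/2\le\mu\le1$, where $L\ge1$. Suppose that $\mathrm{KL}(P_\mu\|P_{\mu'})\lesssim\|\mu-\mu'\|_2^2$. Then there is $c>0$ such that, for large $n$, every estimator based on $n$ observations satisfies $\sup_\mu\PP_\mu\{\|\widehat g-\mu\|_2^2\ge c\,r_s\}\ge1/2$.

\section{Conclusion}

We have found the minimax rate of relative error prediction from censored and contaminated data, for any smoothness and an arbitrary design, together with the threshold for adaptation. For clean data there are three regimes. When $\alpha>\alpha^*$, Stone's rate is attained without knowing the smoothness. When $2<\alpha<\alpha^*$, it is attained for each smoothness, but not for both indices at once. When $\alpha<2$, the rate is slower, and a finite risk on a rough class already prevents any polynomial gain on smoother ones. The number of outliers that can be tolerated decreases with $\alpha$, and is only logarithmic in the last regime.

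Two boundary cases are not settled. At $\alpha=2$, our bounds differ by a logarithmic factor when $k$ is of smaller order than $\log n$, and we do not decide whether adaptation is possible at $\alpha=\alpha^*$. The lower bounds use designs with atoms and sparsely sampled regions, so faster rates may hold when the design density is bounded below. Outliers that depend on later observations are not covered by the upper bounds.

\begin{thebibliography}{99}\small

\bibitem{ac} Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. {\it Ann. Statist.} 39, 2766--2794.

\bibitem{bbs} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207, 425--517.

\bibitem{bbl} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} 9, 323--375.

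\bibitem{bo} Bouhadjera, F. and Ould Sa\"id, E. (2020). Nonparametric local linear estimation of the relative error regression function for censorship model. arXiv:2004.02466.

\bibitem{cgly} Chen, K., Guo, S., Lin, Y. and Ying, Z. (2010). Least absolute relative error estimation. {\it J. Amer. Statist. Assoc.} 105, 1104--1112.

\bibitem{dm} de Myttenaere, A., Golden, B., Le Grand, B. and Rossi, F. (2016). Mean absolute percentage error for regression models. {\it Neurocomputing} 192, 38--48.

\bibitem{du} Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

\bibitem{ew} El-Yaniv, R. and Wiener, Y. (2010). On the foundations of noise-free selective classification. {\it J. Mach. Learn. Res.} 11, 1605--1641.

\bibitem{gill} Gill, R. D. (1980). {\it Censoring and Stochastic Integrals.} Mathematical Centre Tracts 124, Amsterdam.

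\bibitem{gl} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} 39, 1608--1632.

\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\it A Distribution-Free Theory of Nonparametric Regression.} Springer, New York.

\bibitem{had} Hadiji, H. (2019). Polynomial cost of adaptation for $\mathcal X$-armed bandits. {\it Advances in Neural Information Processing Systems} 32.

\bibitem{hy} Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. {\it J. Mach. Learn. Res.} 16, 3487--3602.

\bibitem{hc} Helgerth, L. and Christmann, A. (2026). Ratio-based loss functions. arXiv:2605.05808.

\bibitem{hm} Hirose, K. and Masuda, H. (2018). Robust relative error estimation. {\it Entropy} 20, 632.

\bibitem{jones} Jones, M. C., Park, H., Shin, K.-I., Vines, S. K. and Jeong, S.-O. (2008). Relative error prediction via kernel regression smoothers. {\it J. Statist. Plann. Inference} 138, 2887--2898.

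\bibitem{kap} Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. {\it J. Amer. Statist. Assoc.} 53, 457--481.

\bibitem{kt} Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. {\it Amer. Math. Soc. Transl. (2)} 17, 277--364.

\bibitem{lc} Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in $\mathcal X$-armed bandits. {\it Proceedings of the 31st Conference on Learning Theory}, 1463--1492.

\bibitem{lowref} Low, M. G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} 25, 2547--2554.

\bibitem{ps} Park, H. and Stefanski, L. A. (1998). Relative-error prediction. {\it Statist. Probab. Lett.} 40, 227--236.

\bibitem{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist.} 10, 1040--1053.

\bibitem{tsy} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation.} Springer, New York.

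\end{thebibliography}
\end{document}
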